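# Noisy Matrix Completion under Sparse Factor Models with an Unknown Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of a matrix that is close to a product of two unknown factors, one of them sparse, from noisy observations of some of its entries. The oracle inequality of Soni, Jain, Haupt and Gonella for this problem requires the observation likelihood to be known. We construct one estimator, not depending on the likelihood, that satisfies an oracle inequality for all likelihoods simultaneously. It needs no bound on the entries or on Kullback–Leibler divergences, and no knowledge of the inner dimension or the sparsity. Consider an $n_1\times n_2$ matrix with inner dimension $r$ and $k\ge n_2$ nonzero coefficients, and put $d=n_1r+k$. For every likelihood of bounded Hellinger length, the error from $m$ samples is at most of order $[d\log(e+m/d)+k\log(ern_2/k)]/m$. We show that this rate is minimax over these likelihoods, logarithms included, even when the likelihood is revealed.

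**Index Terms.** Matrix completion, dictionary learning, unknown likelihood, oracle inequalities, minimax rates.

## I. Introduction

In noisy matrix completion, we observe about $m$ entries of a matrix $X^*\in\mathbb R^{n_1\times n_2}$ through a random channel: an entry with value $x$ produces an observation with law $P_x$. A *sparse factor model* assumes that $X^*$ is close to $DA$, where $D$ has $r$ columns and $A$ is sparse. Theorem II.1 of Soni, Jain, Haupt and Gonella [1] bounds the per-entry risk of a penalized maximum likelihood estimator, measured by the negative log Hellinger affinity, by a constant times
$$
\min_{X=DA}\left\{\frac{\sum_{i,j}\mathrm{KL}(P_{X^*_{ij}}\|P_{X_{ij}})}{n_1n_2}+(1+C_{\rm D})\,\frac{n_1r+\|A\|_0}{m}\,\log(n_1\vee n_2)\right\}.\tag{1}
$$
The minimum is over bounded, discretized factors, and $C_{\rm D}$ bounds the entrywise divergences.

That estimator is built from the map $x\mapsto P_x$, which is often unavailable.

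- **Imaging.** A sensor may combine photon noise, read-out noise and saturation in uncalibrated proportions.
- **Ratings and test responses.** The relation between a latent score and a response is unknown and need not be monotone.
- **Corrupted measurements.** The noise may have heavy tails, and its shape may depend on the signal.

The set of possible likelihoods is infinite-dimensional, and its members cannot be estimated uniformly in Hellinger distance. We show that the matrix can nevertheless be completed at the optimal rate.

### A. Our Contributions

Theorem II.1 below is an oracle inequality for an estimator that sees only the data and $m$. It estimates the law of every entry. If the likelihood is supplied afterwards, an entrywise projection yields an estimate of the matrix.

For likelihoods with monotone ratios, which include all four models of [1], we obtain a Hellinger bound that improves on the one implied by (1), provided $k\ge n_2$ or $n_1\ge n_2$. The factor $1+C_{\rm D}$ becomes at most $\sqrt{1+C_{\rm D}}$, the logarithm is reduced, and the approximation error is measured in Hellinger distance. Theorem IV.1 shows that our remaining logarithms are necessary.

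### B. Connections with Existing Works

Sambasivan and Haupt [2] proved lower bounds of order $(n_1r+k)/m$ for the models of [1]. Klopp, Lu, Tsybakov and Zhou [3] analyzed least squares under additive sub-Gaussian noise and identified the cost of an unknown support. Both works leave a logarithmic gap for real-valued factors.

The closest work on unknown observation models assumes that the *mean* is an unknown monotone function of a low-rank array [4], [5], and obtains rates slower than the parametric one. Distributional single index models [6] allow an unknown stochastically increasing family, with an $L^2$ loss on distribution functions. We need neither monotonicity nor an informative mean.

The minimax form of our criterion follows $\rho$-estimation [7], which requires a model for the densities. We replace its likelihood comparisons by bets on pairs of observations, a device from exchangeability testing [8]. We also borrow:

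- dyadic quantization of likelihood ratios [9], [10];
- sign-pattern counting [11], applied to matrix completion in [12];
- sample compression [13] and offset symmetrization [14];
- matchings of violated pairs, from property testing [15].

The lower bound adapts the logarithmic phenomenon of Massart and Nédélec [16] and bit extraction [17].

### C. Outline

Section II gives the estimator and the main theorem, Section III its implications, and Section IV the lower bound. Section V concludes. Proofs are in the Appendix.

### D. Preliminaries

We write $\lesssim$ for inequality up to an absolute constant. Let $\mathrm{Aff}(P,Q)=\int\sqrt{dP\,dQ}$ and $h^2=1-\mathrm{Aff}$. With $b=-2\log\mathrm{Aff}$, we have
$$2h^2\le b\le \mathrm{KL},\qquad b\le(2+b)h^2.\tag{2}$$

For laws on $\mathbb R$, let $h_q(P,Q)$ be the supremum of the Hellinger distance between their discretizations, over all partitions of $\mathbb R$ into at most $q$ intervals. Singletons count as intervals. For $q\ge2$, $h_q$ is a metric, $h_q^2$ is convex, and $h_q\le h$. Equality holds for laws on a common set of $q$ points. The Kolmogorov distance is at most $\sqrt2\,h_2$.

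A set of laws has *$\nu$-monotone ratios* if, for any two members, some version of $dQ/d(P+Q)$ is monotone on each of $\nu$ intervals covering $\mathbb R$. For example, $\nu=2$ for the set of all Gaussians, and $\nu=3$ for Cauchy shifts. The set is *ordered* if $\nu=1$. We write $P\preceq Q$ when the derivative is nondecreasing. This implies stochastic dominance, so $\preceq$ is a total order on an ordered set.

## II. Problem Statement, Approach, and a General Recovery Result

Each cell $e\in[n_1]\times[n_2]$ belongs to the sample $S$ independently, with probability $\gamma_e$. Only $m=\sum_e\gamma_e\ge4$ is known. The observations $Y_e$ are real, independent of each other and of $S$, and have *arbitrary* laws $P_e^*$. Put $\pi_e=\gamma_e/m$ and $L=\lceil\log_2m\rceil$. The setting of [1] has $\pi_e=1/(n_1n_2)$ and $P_e^*=P_{X_e^*}$.

A *likelihood* is any family $(P_x)_{x\in I}$ of laws on $\mathbb R$, indexed by an interval. Let $N(\delta)$ be the smallest size of a partition of $I$ into intervals on each of which the family has $h$-diameter at most $\delta$.

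Our approach is to label the cells so that no competing labeling can tell apart observations with the same label.

**Candidates.** A *type* is a triple $\tau=(r,k,K)$ of positive integers with $k\le rn_2$ and $\Gamma_\tau\le m$, where
$$
\Gamma_\tau=d\log\Big(e+\frac{Km}{d}\Big)+k\log\frac{ern_2}{k}+KL^2,\qquad d=n_1r+k.
$$
A *candidate* of type $\tau$ is a label matrix $Z_e=g((DA)_e)$. Here $D\in\mathbb R^{n_1\times r}$, $\|A\|_0\le k$, and $g:\mathbb R\to[K]$ is a step function with at most $K$ pieces. Each candidate carries its type, and we write $\Gamma(Z)=\Gamma_\tau$. There are finitely many candidates.

**Challenges.** Let $\mathcal V=\{0\}\cup\{\pm2^{-j}:4\le j\le L+5\}$, a set of size $G=2L+5$. A *challenge* $c$ of type $\tau$ consists of a candidate $Z'$ of that type and a list of *tests* $(\mathcal A,\mathcal B,\delta,u)$. In each test:

- $\mathcal A$ and $\mathcal B$ are disjoint intervals of $[K]$;
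- $\delta\in\{2^{-1},\dots,2^{-L}\}$;
- $u:\mathbb R\to\mathcal V$ is a step function.

The functions $u$ in the list have at most $KG$ pieces in total. We write $\Gamma(c)=\Gamma_\tau$.

Given a candidate $Z$, a pair $(e,e')\in S^2$ is *eligible* for a test if
$$Z_e=Z_{e'},\qquad Z'_e\in\mathcal B,\qquad Z'_{e'}\in\mathcal A.$$
Process the tests by decreasing $\delta$, breaking ties by list order. For each test, scan its eligible pairs lexicographically, and keep a pair if neither cell belongs to a pair already kept. The kept pairs are disjoint and do not depend on the observed values. With $W(x)=1+x-x^2$, define
$$T(Z,c)=\sum_{(e,e')\text{ kept}}\log W\big(u(Y_e)-u(Y_{e'})\big),$$
where each pair uses the function $u$ of its test.

**Estimator.** For a sufficiently large absolute constant $\lambda$, choose
$$
\widehat Z\in\arg\min_Z\Big\{\sup_c\big[T(Z,c)-\lambda\Gamma(c)\big]+\lambda\Gamma(Z)\Big\}.\tag{3}
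$$
If no type exists, use a constant labeling. Let $\widehat P_e$ be the empirical law of the observations with label $\widehat Z_e$, or the point mass at $0$ if there are none. The criterion (3) depends on the observed values only through their ranks.

**Theorem II.1.** *Let $q\ge2$ and $\theta=\lceil q/L\rceil$. Take any likelihood and any $X=DA$ with entries in $I$, inner dimension $r$, and $\|A\|_0\le k$, where $1\le k\le rn_2$. Let $\varepsilon=2^{-J}$ with $J\in[L]$, and put $K=\theta N(\varepsilon)^2$. If the likelihood is ordered, one may instead put $K=\sum_{j=1}^JN(2^{-j})$. Define*
$$\alpha=\sum_e\pi_eh^2(P_e^*,P_{X_e}),\qquad R=\alpha+\frac{\Gamma_{(r,k,K)}}m+\varepsilon^2.$$

*(a) For every $t>0$, with probability at least $1-e^{-t}$,*
$$\sum_e\pi_e\,h_q^2(\widehat P_e,P_e^*)\lesssim\theta\Big(R+\frac tm\Big).$$

*(b) Let $\mathcal Q$ be a set of laws with $\nu$-monotone ratios that contains every $P_x$, and take $q=\nu G$. Let $\widetilde P_e$ minimize $h_q(\widehat P_e,\cdot)$ over $\mathcal Q$ to within $1/m$. On the same event,*
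$$\sum_e\pi_e\,h^2(\widetilde P_e,P_e^*)\lesssim\nu\Big(R+\frac tm\Big).$$

Integrating over $t$ gives the risk bounds $\theta R$ and $\nu R$, up to constants. Since $\widehat P$ depends on none of the choices in the theorem, its risk bound can be minimized over the likelihood as well as over $X$, $r$, $k$ and $\varepsilon$.

If the likelihood is known, take $\mathcal Q=\{P_x\}$. Then $\widetilde P_e=P_{\widehat X_e}$ defines a matrix estimate $\widehat X$.

Some dependence on a quantity such as $N(\varepsilon)$ is unavoidable. A rank-one matrix can have distinct entries, and an unrestricted unknown likelihood can assign them unrelated laws.

## III. Implications for Specific Noise Models

The *Hellinger length* of a likelihood is the supremum of $\sum_ih(P_{x_i},P_{x_{i+1}})$ over finite increasing sequences in $I$. For $\beta\ge1$, put
$$\Psi_\beta=d\log\Big(e+\frac{\beta m}{d}\Big)+k\log\frac{ern_2}{k}.$$

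**Corollary III.1.** *Let $\ell\ge1$, and define $(\beta,p)$ by any applicable row below.*

| | Assumption on the likelihood | $\beta$ | $p$ |
|---|---|---|---|
| (i) | length at most $\ell$ | $\theta\ell^2$ | 2 |
| (ii) | ordered, length at most $\ell$ | $\ell$ | 1 |
| (iii) | $I$ compact; $P_x\preceq P_{x'}$ and $\mathrm{KL}(P_x\Vert P_{x'})\le C_{\rm D}$ for $x\le x'$ | $1+C_{\rm D}$ | 2 |

*Then Theorem II.1 holds with $R$ replaced by*
$$\alpha+\frac{\Psi_\beta}m+\Big(\frac{\beta L^2}m\Big)^{2/(2+p)}.\tag{4}$$
*Suppose also that $d\ge\sqrt m$. In cases (i) and (iii), expression (4) is $\lesssim\alpha+\sqrt\beta\,\Psi_1/m$. In case (ii) with $\ell\le d^{1/3}$, it is $\lesssim\alpha+\Psi_\ell/m$.*

The condition $d\ge\sqrt m$ holds at every sampling rate if $k\ge n_2$ or $n_1\ge n_2$, because $m\le n_1n_2$. This is why the cost of learning the likelihood is absorbed by that of learning the factors.

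Case (iii) gives the direct comparison with (1). Under uniform sampling and $d\ge\sqrt m$,
$$
\frac{\mathbb E\sum_eh^2(P_{\widehat X_e},P_e^*)}{n_1n_2}\lesssim\frac{\sum_eh^2(P_e^*,P_{X_e})}{n_1n_2}+\sqrt{1+C_{\rm D}}\;\frac{\Psi_1}m.
$$
For $r\le n_2$ we have $\Psi_1\lesssim d\log(n_1\vee n_2)$. When the divergences are bounded by a constant, (2) transfers this bound to the loss used in [1].

In the rest of this section, sampling is uniform, $X^*=D^*A^*$ with $\|A^*\|_0\le k$, and $d\ge\sqrt m$.

### A. Additive Noise of Unknown Law

**Corollary III.2.** *Let $Y_e=X_e^*+\sigma\xi_e$ with $|X_e^*|\le X_{\max}$. The scale $\sigma$ and the density $f$ of $\xi_e$ are unknown. Assume that $f$ has median $0$, Fisher information at most $\mathcal I$, and $f\ge f_0>0$ on $[-1,1]$. Let $\widehat X_e$ be a median of $\widehat P_e$, clipped to $[-X_{\max},X_{\max}]$, and put $\ell=1+X_{\max}/\sigma$. Then*
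$$\frac{\mathbb E\|\widehat X-X^*\|_F^2}{n_1n_2}\le C(\mathcal I,f_0)\,(\sigma^2+X_{\max}^2)\,\frac{\ell\,\Psi_1}m.$$
*If $f$ is log-concave and $\ell\le d^{1/3}$, then $\ell\Psi_1$ can be replaced by $\Psi_\ell$.*

One estimator thus handles Gaussian, Laplace and Cauchy noise. For Laplace noise, the second bound removes the extra factor $X_{\max}/\sigma$ in [1, Cor. III.2].

### B. Poisson-distributed Observations

**Corollary III.3.** *Let $Y_e$ be Poisson with mean $X_e^*\in[0,X_{\max}]$, and suppose $\ell=1+\sqrt{X_{\max}}\le d^{1/3}$. The estimate from Theorem II.1(b) satisfies*
$$\frac{\mathbb E\|\widehat X-X^*\|_F^2}{n_1n_2}\lesssim X_{\max}(1+X_{\max})\frac{\Psi_\ell}m.$$

Unlike [1, Cor. III.3], this needs no lower bound on the rates. For low-rank matrices, that assumption was removed in [18].

### C. Quantized and Distorted Observations

Passing the observations through a common channel cannot increase Hellinger length. Case (i) therefore continues to apply after any unknown quantization, censoring or nonlinear distortion.

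The one-bit model $P_x=\mathrm{Ber}(F(x))$ with monotone $F$ is ordered and has length at most $2$. Its Hellinger risk is thus $\lesssim\Psi_1/m$, uniformly in $F$ and without entry bounds.

## IV. Lower Bounds

**Theorem IV.1.** *Let sampling be uniform, with $n_1\ge2$, $n_2\ge6$, $3\le r\le n_2$ and $n_2\le k\le rn_2$. For every $\ell\ge1$ there is a likelihood of length at most $\ell$, with values in $\{\mathrm{Ber}(1/2),\mathrm{Ber}(3/4)\}$, such that*
$$
\inf_{\widehat P}\ \sup_{X^*=DA,\ \|A\|_0\le k}\ \frac{\mathbb E\sum_eh_2^2(\widehat P_e,P_{X_e^*})}{n_1n_2}\gtrsim\min\Big\{1,\frac{\Psi_\ell}m\Big\}.
$$
*The infimum includes estimators that know the likelihood, $r$ and $k$.*

Together with Corollary III.1, this determines two minimax risks in the loss $h_q^2$, for $2\le q\le L$:

- Over all likelihoods of length at most a fixed $\ell$, the risk has order $\min\{1,\Psi_1/m\}$.
- Over ordered likelihoods of length at most $\ell\le d^{1/3}$, it is $\min\{1,\Psi_\ell/m\}$ up to absolute constants.

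Both statements hold whether or not the likelihood is revealed.

For $\ell=1$, the likelihood in the proof depends only on the sign of $x$ and has $C_{\rm D}<1/4$. The factors can then be scaled to meet the entry bounds of [1]. Hence the logarithm in (1) cannot simply be deleted for general likelihoods.

## V. Discussion and Conclusions

Over the classes above, knowing the likelihood improves the minimax risk by at most a constant factor. This is a worst-case statement, and a particular smooth likelihood may permit a smaller logarithm.

Our loss is weaker than that of [1] when $C_{\rm D}$ is large, and passing from $h_q$ to $h$ uses a shape condition. As with the estimator analyzed in [1], we do not claim that (3) can be computed efficiently.

## Appendix

### A. Proof of Theorem II.1

We use four lemmas, proved in Appendix D.

**Lemma A.1.** *(i) The candidates of type $\tau$ have at most $\exp\{C\Gamma_\tau(1+|\Omega|/m)\}$ distinct restrictions to a set $\Omega$ of cells, where $C$ is absolute.*

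*(ii) Let $\Omega$ include cells independently, with $\mathbb E|\Omega|\le2m$. Suppose that random variables $V_\tau$ satisfy $\mathbb Ee^{V_\tau}\le\mathbb E\exp\{C_0\Gamma_\tau(1+|\Omega|/m)\}$. Then, with probability at least $1-e^{-t}$, we have $V_\tau\le C_0'\Gamma_\tau+t$ for all types, where $C_0'$ depends only on $C_0$.*

For a function $u$, write $U(y,y')=u(y)-u(y')$ and $\mathsf g_u(P,Q)=\mathbb E_{Q\otimes P}[U-4U^2]$.

**Lemma A.2.** *(i) If $|u|\le1/16$ and $\mathbf P,\mathbf Q$ are laws of $(y,y')$, then*
$$\mathbb E_{\mathbf P}W(U)\le1+\mathbb E_{\mathbf Q}U+6h^2(\mathbf P,\mathbf Q),$$
$$\mathbb E_{\mathbf P}W(U)^{-1}\le1-\mathbb E_{\mathbf Q}[U-4U^2]+6h^2(\mathbf P,\mathbf Q).$$

*(ii) If $h(P,Q)\ge2^{-L}$, there is a $\mathcal V$-valued nondecreasing function $u$ of $dQ/d(P+Q)$ with $\mathsf g_u(P,Q)\ge h^2(P,Q)/64$.*

*(iii) On a set with $\nu$-monotone ratios, $h^2\le384\,h_{\nu G}^2+m^{-2}$.*

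**Lemma A.3.** *If $P\preceq Q\preceq Q'$, then $\mathrm{Aff}(P,Q')\le\mathrm{Aff}(P,Q)\,\mathrm{Aff}(Q,Q')$. In particular, $h(P,Q')\ge h(P,Q)\vee h(Q,Q')$.*

**Lemma A.4.** *Let $\widehat P$ be the empirical law of $n$ independent real variables whose average law is $\bar P$. Then $\mathbb E\exp\{nh_q^2(\widehat P,\bar P)/2\}\le(2n+1)^{5q}$.*

We may assume that $\bar\Gamma=\Gamma_{(r,k,K)}\le m$, since otherwise $R>1$.

Take a partition of $I$ attaining $N=N(\varepsilon)$ and choose one law from each interval. Call these laws $Q_1,\dots,Q_N$, sorted increasingly in the ordered case. Let $\bar Z_e$ be the index of the interval containing $X_e$. Then $\bar Z$ is a candidate of type $(r,k,K)$.

Put $\bar Q_e=Q_{\bar Z_e}$, $\eta_e=h^2(P_e^*,\bar Q_e)$ and $H=\sum_{e\in S}\eta_e$. The triangle inequality gives $\sum_e\gamma_e\eta_e\le2m(\alpha+\varepsilon^2)$. For fixed $f_e\in[0,1]$ we have $\mathbb E\exp(\sum_Sf_e)\le\exp(2\sum_e\gamma_ef_e)$. Hence, with probability at least $1-2e^{-t}$,
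$$H+\varepsilon^2|S|\lesssim mR+t.\tag{5}$$

**1) A reference challenge.** We construct a deterministic challenge $\bar c$, with labeling $\bar Z$, that has two properties.

- **(S1)** Each test satisfies $\mathsf g_u(Q_a,Q_b)\ge\delta^2/64$ for all $a\in\mathcal A$ and $b\in\mathcal B$.
- **(S2)** If $a<b$ and $h_q(Q_a,Q_b)>2\varepsilon$, then some test has $a\in\mathcal A$, $b\in\mathcal B$ and $h_q(Q_a,Q_b)\le4\delta$.

*General case.* For each pair in (S2), take the dyadic $\delta\in[\varepsilon,1/2]$ with $2\delta<h_q(Q_a,Q_b)\le4\delta$. Choose a partition into at most $q$ intervals on which the discretized distance exceeds $2\delta$. Apply Lemma A.2(ii) to the discretized laws, and include the test $(\{a\},\{b\},\delta,u)$. The total number of pieces is at most $qN^2\le KG$.

*Ordered case.* For each $\delta=2^{-j}$ with $j\le J$, divide $[N]$ into consecutive blocks. Start a new block at the first law whose $h$-distance from the start of the current block exceeds $\delta$. By Lemma A.3, each block has diameter at most $\delta$, and the starts are pairwise more than $\delta$ apart. There are thus at most $N(\delta)$ blocks.

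For a block ending at $a'$, let $b'>a'$ be the first index with $h(Q_{a'},Q_{b'})>\delta$, if one exists. Include the test $([1,a'],[b',N],\delta,u)$, with $u$ from Lemma A.2(ii) for $(Q_{a'},Q_{b'})$. This $u$ is nondecreasing and has at most $G$ pieces, so the total is at most $KG$.

The function $x-4x^2$ increases on $[-1/8,1/8]$, so stochastic dominance gives (S1). For (S2), choose $\delta$ with $2\delta<h(Q_a,Q_b)\le4\delta$, and let $a'$ end the block of $a$. Then $b>a'$ and $h(Q_{a'},Q_b)>\delta$, so $b'\le b$.

**2) No challenge gains much against $\bar Z$.** Condition on $S$ and fix a type $\tau=(r',k',K')$. We encode a challenge of this type as follows. Record $Z'|_S$ and the triples $(\mathcal A,\mathcal B,\delta)$. For each piece of each $u$ that contains an observation, record its value and name a cell holding its smallest observation.

The list is then a string of at most $2K'G$ symbols from an alphabet of size $K'^4L+G|S|$. Since $K'\le m$, Lemma A.1(i) bounds the number of possible codes by $\exp\{C\Gamma_\tau(1+|S|/m)\}$.

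Given a code, reconstruct $u(y)$ as the value attached to the largest observation named for that test that does not exceed $y$. Use $0$ if there is none, and break ties by a fixed rule. This reproduces the original $u$ at all observations.

Now fix a code, and condition also on its at most $K'G$ named observations. The kept pairs and the reconstructed functions are then fixed. Pairs containing a named cell contribute at most $K'G$ to $T$. The other pairs are independent.

Each kept pair has $\bar Q_e=\bar Q_{e'}$, so $U$ has mean zero under $\bar Q_e\otimes\bar Q_{e'}$. Lemma A.2(i) and subadditivity of $h^2$ over products give $\mathbb EW(U)\le e^{6(\eta_e+\eta_{e'})}$ for each pair without a named cell. Thus $\exp(T-6H-K'G)$ has conditional mean at most one.

Summing over codes and applying Lemma A.1(ii), we obtain, with probability at least $1-e^{-t}$,
$$T(\bar Z,c)\le6H+C_1\Gamma(c)+t\quad\text{for all }c.\tag{6}$$

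**3) The gain of the reference challenge.** Let $w(Z)$ be the sum of $\delta^2$ over the pairs kept when $\bar c$ is played against $Z$. By (S1) and Lemma A.2(i),
$$\mathbb E\big[e^{-T(Z,\bar c)}\mid S\big]\le e^{-w(Z)/64+6H}.$$
Both $T$ and $w$ depend on $Z$ only through $Z|_S$. By Lemma A.1, after enlarging $C_1$, with probability at least $1-e^{-t}$,
$$w(Z)/64\le T(Z,\bar c)+6H+C_1\Gamma(Z)+t\quad\text{for all }Z.\tag{7}$$

Take $\lambda\ge C_1+1$. Comparing $\widehat Z$ with $\bar Z$ in (3) and using (6) gives
$$T(\widehat Z,\bar c)+\lambda\Gamma(\widehat Z)\le6H+2\lambda\bar\Gamma+t.$$
Together with (5) and (7), this yields
$$w(\widehat Z)+\Gamma(\widehat Z)\lesssim mR+t.\tag{8}$$

**4) The selected classes are nearly homogeneous on $S$.** Play $\bar c$ against $\widehat Z$. Let $\delta_e$ be the $\delta$ of the kept pair containing $e$, or $0$ if there is none. An eligible pair is skipped only when one of its cells was already used at an equal or larger $\delta$. By (S2), any two sampled cells with the same $\widehat Z$-label therefore satisfy
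$$h_q(\bar Q_e,\bar Q_{e'})\le\max\{4\delta_e,4\delta_{e'},2\varepsilon\}.$$

For each label $a$, choose a sampled cell $e_a$ with that label and with smallest $\delta_e$. Set $\phi(a)=\bar Z_{e_a}$, or $\phi(a)=1$ if there is no such cell. The function $\widehat f_e=h_q^2(Q_{\phi(\widehat Z_e)},\bar Q_e)$ satisfies
$$\sum_{e\in S}\widehat f_e\le32\,w(\widehat Z)+4\varepsilon^2|S|\lesssim mR+t.\tag{9}$$

**5) Passing to unobserved cells.** For $\tau=(r',k',K')$, let $\mathcal F_\tau$ consist of the functions
$$e\mapsto h_q^2(Q_{\phi'(Z_e)},\bar Q_e)\qquad\text{and}\qquad e\mapsto\mathbf 1\{Z_e\in B\},$$
where $Z$ has type $\tau$, $\phi':[K']\to[N]$ and $B\subseteq[K']$. Since $N\le m$, this class obeys the count in Lemma A.1(i) with a larger constant.

Put $V_\tau=\frac12\max_{f\in\mathcal F_\tau}(\sum_e\gamma_ef_e-3\sum_Sf_e)$. Let $s_e$ and $s_e'$ be the indicators of $S$ and of an independent copy $S'$, and let $\sigma_e$ be independent random signs. Jensen's inequality and the exchangeability of $(s_e,s'_e)$ give
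$$\mathbb Ee^{V_\tau}\le\mathbb E\max_f\exp\Big\{\sum_e\sigma_e(s_e'-s_e)f_e-\frac12\sum_e(s_e+s_e')f_e\Big\}.$$
For fixed $f$, the mean over the signs is at most one, because $\cosh x\le e^{x^2/2}$ and $0\le f\le1$. Apply Lemma A.1(ii) with $\Omega=S\cup S'$. With probability at least $1-e^{-t}$,
$$\sum_e\gamma_ef_e\le3\sum_{e\in S}f_e+C(\Gamma_\tau+t)\quad\text{for all }\tau\text{ and }f\in\mathcal F_\tau.\tag{10}$$
Integrating over level sets extends (10) to $f_e=v(Z_e)$, for every $v:[K']\to[0,1]$.

**6) Putting the pieces together.** Given $S$ and $Z$, let $n^{(a)}$ be the number of observations with label $a$. Let $\widehat P^{(a)}$ be their empirical law and $\bar P^{(a)}$ their average true law. Put
$$\Delta(Z)=\sum_{a:\,n^{(a)}>0}n^{(a)}h_q^2(\widehat P^{(a)},\bar P^{(a)}).$$
Independence across labels, Lemma A.4 and Jensen's inequality give
$$\mathbb E[e^{\Delta(Z)/(2\theta)}\mid S]\le(2|S|+1)^{5K'L}.$$
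By Lemma A.1, with probability at least $1-e^{-t}$, we have $\Delta(Z)\lesssim\theta(\Gamma(Z)+t)$ for all $Z$.

Take $Z=\widehat Z$ and $v(a)=h_q^2(\widehat P^{(a)},Q_{\phi(a)})$. By convexity of $h_q^2$, together with (5), (8) and (9),
$$\sum_{e\in S}v(\widehat Z_e)\le2\Delta(\widehat Z)+4\sum_{e\in S}(\eta_e+\widehat f_e)\lesssim\theta(mR+t).$$
Apply (10) to $v(\widehat Z_e)$ and to $\widehat f_e$, and use
$$h_q^2(\widehat P_e,P_e^*)\le3\big(v(\widehat Z_e)+\widehat f_e+\eta_e\big).$$
This proves (a) with failure probability $6e^{-t}$. Replacing $t$ by $t+\log6$ changes only the constant, since $mR\ge1$.

For (b), we have $\theta\le5\nu$ and
$$h_q(\widetilde P_e,P_{X_e})\le2h_q(\widehat P_e,P_e^*)+2h(P_e^*,P_{X_e})+1/m.$$
Lemma A.2(iii) and the triangle inequality finish the proof. ∎

### B. Proofs of the Corollaries

*Corollary III.1.* Partitioning by arc length gives $N(\delta)\le1+\ell/\delta$ in cases (i) and (ii).

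In case (iii), let $x_0=\min I$ and $\Phi(x)=-\log\mathrm{Aff}(P_{x_0},P_x)\in[0,C_{\rm D}/2]$. Lemma A.3 gives $h^2(P_x,P_{x'})\le\Phi(x')-\Phi(x)$ for $x\le x'$. Hence $N(\delta)\le1+C_{\rm D}/(2\delta^2)$.

In every case, $K\lesssim\beta\varepsilon^{-p}$. Put
$$\varepsilon_0^2=\max\{d/m,\ (\beta L^2/m)^{2/(2+p)}\}.$$
The claim is trivial if $\varepsilon_0>1/2$. Otherwise take the dyadic $\varepsilon\in[\varepsilon_0,2\varepsilon_0)$. Then $K\lesssim\beta m/d$ and $KL^2/m\lesssim\varepsilon^2$, which gives (4).

The function $d\mapsto d\log(e+m/d)$ is increasing, so $d\ge\sqrt m$ implies $L\sqrt m\lesssim\Psi_1$. Also $\Psi_\beta\le(1+\log\beta)\Psi_1$. These facts settle the cases with $p=2$. If $p=1$ and $\ell\le d^{1/3}$, then $\ell^2L^4m\lesssim d^3$, so the last term of (4) is $\lesssim d/m$. ∎

*Corollary III.2.* The Fisher information bound gives $h(P_x,P_{x'})\le\sqrt{\mathcal I/8}\,|x-x'|/\sigma$. The length is therefore at most $C(\mathcal I)\ell$.

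If $|\widehat X_e-X_e^*|>s$ with $0<s\le\sigma$, the Kolmogorov distance between $\widehat P_e$ and $P_e^*$ is at least $f_0s/\sigma$. Since $|\widehat X_e-X^*_e|\le2X_{\max}$, it follows that
$$(\widehat X_e-X_e^*)^2\le2f_0^{-2}(\sigma^2+4X_{\max}^2)\,h_2^2(\widehat P_e,P_e^*).$$
Apply case (i) with $q=2$. Shifts of a log-concave density are ordered, so case (ii) gives the second claim. ∎

*Corollary III.3.* The Poisson family is ordered, and $-2\log\mathrm{Aff}(P_x,P_{x'})=(\sqrt x-\sqrt{x'})^2$. Its length is thus at most $\ell$. By (2), $(x-x')^2\le4X_{\max}(2+X_{\max})h^2(P_x,P_{x'})$. Apply case (ii). ∎

### C. Proof of Theorem IV.1

Let $\gamma=m/(n_1n_2)$ and $b=\lfloor\log_4\ell\rfloor$. Take $P_x=\mathrm{Ber}(F(x))$, with $F=1/2$ on $(-\infty,0]$ and $F=3/4$ on $(0,2)$.

Beyond $2$, the function $F$ encodes a table. For integers $0\le v<2^b$, $0\le i<b$ and $z\in\{0,1\}$, put $x=2+2bv+2i+z$. On $[x,x+1)$, let $F=3/4$ if bit $i$ of $v$ equals $z$, and $F=1/2$ otherwise. Continue $F$ without further jumps.

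There are at most $1+2b2^b\le1+4^b$ jumps, each of Hellinger size $h_0\in(0.18,0.2)$. The length is therefore at most $\ell$.

**1) A search problem.** Consider $M\ge2$ disjoint blocks of $w$ cells, with $\gamma w\le2\log M$. One uniformly chosen block has success probability $3/4$, and the others have $1/2$.

Let $\Lambda_i$ be the likelihood ratio of choice $i$ against the law in which all probabilities are $1/2$. Under that law, $\mathbb E\Lambda_i^2=(1+\gamma/4)^w\le\sqrt M$. Any guess is therefore correct with probability at most
$$M^{-1}\mathbb E\max_i\Lambda_i\le M^{-1}\Big(\sum_i\mathbb E\Lambda_i^2\Big)^{1/2}\le2^{-1/4}.$$
Two choices differ on $2w$ cells. By nearest-neighbor decoding, every estimator has expected summed $h_2^2$-loss $\gtrsim w$ on these blocks. These bounds add over independent search problems on disjoint cells.

**2) Two constructions on a segment of $n\ge2$ cells.** Unused cells receive the value $0$. Put $\omega(x)=\min\{1,\log(e+x)/x\}$. This function is nonincreasing, equals $1$ on $(0,1]$, and satisfies $\omega(Cx)\ge\omega(x)/C$ for $C\ge1$.

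*One large search.* If $\gamma n\le16$, take $M=2$ and $w=\min\{\lfloor n/2\rfloor,\lfloor1/\gamma\rfloor\}$. Otherwise take $M=\lfloor\sqrt{\gamma n}\rfloor$ and $w=\lfloor\gamma^{-1}\log M\rfloor$. In both cases $Mw\le n$, and the loss per cell is $\gtrsim\omega(\gamma n)$.

To select block $i^*$, give block $i$ the value $\frac12-(i-i^*)^2$. All these vectors lie in one three-dimensional space.

*Many binary searches.* Given $a\ge1$, put $a'=\min\{a,\lfloor n/2\rfloor\}$. Use $a'$ searches with $M=2$ and $w=\min\{\lfloor n/(2a')\rfloor,\lfloor1/\gamma\rfloor\}$. The loss per cell is $\gtrsim\min\{1,a/(\gamma n)\}$.

The choices can be realized by at most $2^a$ vectors with entries in $\{0,1\}$. If $a=b\ge1$, they can also be realized within one two-dimensional space: give block $z$ of search $i$ the value $2+2bv+2i+z$, where $v$ encodes the choices.

**3) Embedding in the factor model.** Let $n'=\lfloor n_2/3\rfloor$ and $s=\lfloor k/n_2\rfloor$. We use only the first $n'$ columns. In each layout below, the segments cover a constant fraction of the matrix.

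*Varying $D$.* Form $g=\min\{\lfloor r/3\rfloor,\lfloor n'/2\rfloor\}$ disjoint groups of $n=\lfloor n'/g\rfloor$ columns. For each group, let three rows of $A$, supported on that group, span the required space. Then $\|A\|_0\le3n'\le k$, and each row of $D$ selects a vector independently in each group.

Since $\gamma n\lesssim m/(n_1r)$, the risk is at least a constant times each of
$$\omega\big(m/(n_1r)\big)\qquad\text{and}\qquad\min\{1,bn_1r/m\}.$$

*Varying the values of $A$.* Form $g=\min\{s,\lfloor r/3\rfloor,\lfloor n_1/2\rfloor\}$ disjoint groups of $n=\lfloor n_1/g\rfloor$ rows. For each group, let three columns of $D$ span the required space. Each used column of $A$ selects a vector independently in each group, so $\|A\|_0\le3gn'\le k$.

Since $\gamma n\lesssim\max\{1,m/k\}$, we obtain the lower bounds
$$\omega(m/k)\qquad\text{and}\qquad\min\{1,bk/m\}.$$

*Varying the support of $A$.* Keep these row groups, and let $a=\lfloor\log_2(r/g)\rfloor$. Then $a\ge1$ and $a\gtrsim\log(ern_2/k)$. For each group, store the at most $2^a$ binary vectors as columns of $D$. Each used column of $A$ selects one vector per group. This gives the lower bound $\min\{1,ka/m\}$.

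The maximum of the five bounds is $\gtrsim\min\{1,\Psi_\ell/m\}$, because $\max\{n_1r,k\}\ge d/2$ and $\log\ell\lesssim1+b$. ∎

### D. Proofs of the Lemmas

*Lemma A.1.* We use Warren's theorem in the form given in [11]: $M\ge v$ real polynomials of degree at most two in $v$ variables realize at most $(16eM/v)^v$ sign vectors in $\{-,0,+\}^M$.

Fix a set of $k$ positions containing the support of $A$. Fix also the labels of the pieces of $g$, and the side to which each cut point $t_j$ belongs. Then $Z|_\Omega$ is determined by the signs of $(DA)_e-t_j$. Padding as needed, take $v=d+K\le m$ and $M=K\max\{|\Omega|,\lceil m\rceil\}$. The number of restrictions is at most
$$\binom{rn_2}k(2K)^K\Big(\frac{32eKm}{d+K}\Big)^{d+K}e^{(d+K)|\Omega|/m}.$$
Taking logarithms proves (i).

For (ii), the bound $\Gamma_\tau\le m$ and convexity give
$$\mathbb Ee^{C_0\Gamma_\tau|\Omega|/m}\le\exp\{2m(e^{C_0\Gamma_\tau/m}-1)\}\le\exp\{2e^{C_0}\Gamma_\tau\}.$$
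Also $\sum_\tau e^{-\Gamma_\tau}\le1$, since $\Gamma_\tau\ge r+k+K$. Markov's inequality and a union bound give the claim with $C_0'=C_0+2e^{C_0}+1$. ∎

*Lemma A.2.* For densities $f,g$, write $f-g=(\sqrt f-\sqrt g)^2+2\sqrt g(\sqrt f-\sqrt g)$. By Cauchy–Schwarz, every $V$ with $|V|\le1$ satisfies
$$\mathbb E_{\mathbf P}V\le\mathbb E_{\mathbf Q}[V+V^2/2]+6h^2(\mathbf P,\mathbf Q).$$
For $|U|\le1/8$ we have $W(U)(1-U+3U^2)=1+U^2+4U^3-3U^4\ge1$. Apply the display to $V=U-U^2$ and to $V=-U+3U^2$. In both cases $V^2\le2U^2$, which proves (i).

For (ii), let $\mu=P+Q$ and $v=d(Q-P)/d\mu\in[-1,1]$. Then $\int v^2d\mu\ge2h^2$. Obtain $u$ by rounding $v/16$ toward zero in $\mathcal V$. We have $u^2\le uv/16$ everywhere, and $uv\ge v^2/32$ where $|v|\ge2^{-L-1}$. Since $\mathbb EU=\int uv\,d\mu$ and $\mathbb EU^2\le2\int u^2d\mu$,
$$\mathsf g_u(P,Q)\ge\frac12\int uv\,d\mu\ge\frac{2h^2-2\cdot4^{-L-1}}{64}\ge\frac{h^2}{64}.$$

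For (iii), we may assume $h\ge2^{-L}$. The function $u$ from (ii) has at most $\nu G$ pieces. Apply (i) to $Q\otimes P$ and $P\otimes P$, discretized on these pieces. This gives
$$h^2/64\le\mathbb E_{Q\otimes P}[U-U^2]\le6h_{\nu G}^2.\qquad∎$$

*Lemma A.3.* Take nondecreasing, $[0,1]$-valued versions of $f=dQ/d(P+Q)$ and $g=dQ'/d(Q+Q')$. The left half-line $\{f=0\}$ and the right half-line $\{g=1\}$ are $Q$-null, so they cannot cover $\mathbb R$ and must be disjoint. They carry the $Q$-singular parts of $P$ and $Q'$, respectively. Hence
$$\mathrm{Aff}(P,Q')=\mathbb E_Q\Big[\sqrt{(1-f)/f}\;\sqrt{g/(1-g)}\Big].$$
The first factor is nonincreasing and the second is nondecreasing. Chebyshev's association inequality bounds the expectation by $\mathrm{Aff}(P,Q)\,\mathrm{Aff}(Q,Q')$. ∎

*Lemma A.4.* The $i/n$-quantiles of $\bar P$ divide $\mathbb R$ into fewer than $2n$ basic intervals, each a singleton or of $\bar P$-mass at most $1/n$.

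A partition $\Pi$ into at most $q$ intervals cuts fewer than $q$ basic intervals, none of them singletons. These cut intervals and the remaining parts of $\Pi$ form a partition $\Pi'$ into at most $2q$ intervals, each a union of basic intervals.

A cut interval $B$ contributes at most $\frac12(\widehat P(B)+\bar P(B))$ to the squared distance on the common refinement of $\Pi$ and $\Pi'$. Moreover,
$$\widehat P(B)\le2\bar P(B)+2\Big(\sqrt{\widehat P(B)}-\sqrt{\bar P(B)}\Big)^2.$$
The discretized distances therefore satisfy $h_\Pi^2\le3h_{\Pi'}^2+2q/n$.

Fix $\Pi'$ and a possible frequency vector $\rho$ on it, and let $B_i$ be the interval containing observation $i$. By the arithmetic–geometric mean inequality, $\mathbb E\prod_i\rho(B_i)/\bar P(B_i)\le1$. Thus $\rho$ occurs with probability at most $e^{-n\mathrm{KL}(\rho\|\bar P)}$. Summing over $\rho$ and using (2) gives $\mathbb Ee^{2nh_{\Pi'}^2}\le(n+1)^{2q}$.

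There are at most $(2n)^{2q}$ partitions $\Pi'$, so
$$\mathbb Ee^{nh_q^2/2}\le e^q(2n)^{2q}(n+1)^{2q}\le(2n+1)^{5q}.\qquad∎$$
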